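\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A Simple $\frac14$-Approximation Algorithm for Delivery Scheduling with Identical Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple $\frac14$-Approximation for Drone Delivery Scheduling}
\institute{}
\maketitle

\begin{abstract}
A truck on a fixed route can serve its customers by launching drones. In the \textit{multiple drone delivery scheduling problem} (MDSP), each of $n$ deliveries has a time interval, an energy cost and a profit, and we seek the most profitable conflict-free schedules for $m$ drones with the same battery budget. Jana and Mandal proved that MDSP has a $\frac14$-approximation algorithm with running time $\cO(n^2)$ when $m$ is at least the maximum degree $\Delta$ of the interval graph of the deliveries. We give a short, self-contained proof of this result through a different, six-line algorithm. The factor and the running time are the same, and the condition $m\ge\Delta$ is not needed.

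\keywords{Approximation Algorithm \and Drone Delivery Scheduling \and Interval Scheduling \and Knapsack}
\end{abstract}

\section{Introduction}

\textit{Motivation:}
In truck-and-drone delivery, a drone leaves the truck with one parcel, flies to a customer and rejoins the truck further along the road. A small fleet cannot serve every request, so the operator needs a fast rule for choosing among them. Such a rule is most useful when it is easy to implement and its guarantee is easy to check.

\noindent\textit{Challenges:}
The flights of one drone must be disjoint in time, and together they must fit in its battery. For a single drone, either constraint alone is easy to handle. A dynamic program deals with the first exactly, and sorting by profit per unit cost deals with the second within a factor of two. The difficulty is to respect both, for a whole fleet, in quadratic time.

\noindent\textit{Drone delivery scheduling problem:}
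Betti Sorbelli et al.~\cite{BS22} formalized this task as MDSP and showed that it is NP-hard. Let $n$ be the number of deliveries, $m$ the number of identical drones, and $\Delta$ the largest number of deliveries in conflict with any one delivery. The main theorem of Jana and Mandal~\cite[Theorem~5 and Lemma~4]{JM22} provides a $\frac14$-approximation in $\cO(n^2)$ time whenever $m\ge\Delta$. We reprove this guarantee with an algorithm that is easier to state and to analyze than theirs.

\subsection{Our Contributions}
\begin{itemize}
\item We give a deterministic $\frac14$-approximation algorithm for MDSP with running time $\cO(n^2)$. It works for every number $m$ of identical drones, and in particular for $m\ge\Delta$ (Theorem~\ref{thm:main}).
\item The analysis looks at one drone at a time. A single chain of inequalities shows that each drone earns at least a third of the best profit still available to it, and summing over the drones gives the factor $\frac14$. The only subroutine is the textbook recurrence for weighted interval scheduling, whose proof is included.
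\end{itemize}

\subsection{Related Works}
\textit{Jana and Mandal}~\cite{JM22} add $\Delta$ fictitious drones and load the enlarged fleet in order of density until $m$ drones are over budget or no delivery remains. A counting argument shows that the loading never gets stuck, and an exchange argument compares the load with the optimum. They then repair the overloaded drones and keep the best $m$, which gives the factor $\frac{m}{2(m+\Delta)}$. \textit{Anupam et al.}~\cite{ALS23} follow the same steps, but save the deliveries lost in the repair on $m$ further fictitious drones. This gives $\frac{m}{2m+\Delta}$, which is at least $\frac13$ for $m\ge\Delta$. Our proof uses no fictitious drones, overloading, repair or final selection, and so $\Delta$ never enters it. We do not recover these $\Delta$-dependent factors, which exceed $\frac14$ for large fleets but tend to zero as $\Delta/m$ grows.

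\textit{Betti Sorbelli et al.}~\cite{BS22j} give a pseudo-polynomial exact algorithm for one drone, along with further approximation algorithms. With more running time, better constants for every $m$ follow from known results. For example, the single-drone approximation scheme stated in~\cite{JM22}, with running time $\cO(n^3/\epsilon)$, can be used in the framework of \textit{Fleischer et al.}~\cite{FGMS11}. That scheme is a separate result, which we neither use nor revisit.

Two of our ingredients are known. The first is the rule for one drone, which extends the greedy rule for knapsack that goes back to \textit{Dantzig}~\cite{D57}. Essentially the same density threshold is used for budget-feasible mechanisms by \textit{Amanatidis et al.}~\cite{ABM16} and \textit{Leonardi et al.}~\cite{LMSZ17}, and Lemma~\ref{lem:third} is a version of the estimate behind those mechanisms. \textit{Kulik et al.}~\cite{KST15} obtain a related factor $\frac13-\epsilon$ by Lagrangian relaxation.

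The second ingredient is filling the drones one after another. This was analyzed for multiple knapsack by \textit{Chekuri and Khanna}~\cite{CK00}, and the passage from a factor $\frac1\alpha$ for one bin to $\frac1{1+\alpha}$ for many is standard; see \textit{Cohen et al.}~\cite{CKR06}. For drones, sequential filling appears in a heuristic of~\cite{BS22} and, in another model, in the work of \textit{Oommen and Luo}~\cite{OL26}. What we add is the combination of the two ingredients, with the observation that the threshold never has to move back. One scan of the density order therefore serves the whole fleet.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:single} treats one drone, Section~\ref{sec:multi} proves the theorem, and Section~\ref{sec:conclusion} closes with two questions.

\section{Model and Problem Formulation}\label{sec:model}
We use the model of~\cite{BS22,JM22}; the notation is collected in Table~\ref{tab:notation}. There are $m$ drones, each with battery budget $B>0$, and a set $\cN=\{1,\dots,n\}$ of deliveries. Delivery $j$ occupies the interval $I_j=[t_j^L,t_j^R]$ from launch to rendezvous. It has a cost $c_j>0$ and a profit $p_j\ge0$. For $S\subseteq\cN$, write $\cW(S)=\sum_{j\in S}c_j$ and $\cP(S)=\sum_{j\in S}p_j$.

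\begin{definition}
A set $S\subseteq\cN$ is \emph{compatible} if its intervals are pairwise disjoint. It is \emph{feasible} if, in addition, $\cW(S)\le B$.
\end{definition}
Both properties pass to subsets.

\begin{problem}[MDSP]
Find pairwise disjoint feasible sets $S_1,\dots,S_m$ that maximize $\sum_{i=1}^m\cP(S_i)$. The maximum is denoted by $f(m)$.
\end{problem}

We assume $c_j\le B$ for all $j$, since costlier deliveries cannot be served. We also assume $m\le n$, since at most $n$ drones can be used. Arithmetic operations and comparisons take unit time.

\section{Delivery with Single Drone}\label{sec:single}
This section chooses a schedule for one drone from a set $R\subseteq\cN$ of available deliveries. The \emph{density} of delivery $j$ is $d_j=p_j/c_j$. We number the deliveries once and for all so that $d_1\ge\dots\ge d_n$, and we put $d_0=\infty$ and $d_{n+1}=0$.

\begin{definition}
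For $0\le k\le n+1$, let $X(R,k)$ be a most profitable compatible subset of $\{j\in R: j\le k\}$, and let $F(R,k)$ be its profit.
\end{definition}

\subsection{Dynamic Programming Formulation}
The definition of $X(R,k)$ ignores the battery, so computing it is ordinary weighted interval scheduling~\cite[Section~6.1]{KT06}.

\begin{lemma}\label{lem:dp}
After $\cO(n\log n)$ preprocessing, $X(R,k)$ and $F(R,k)$ can be found in $\cO(n)$ time for any $R$ and $k$.
\end{lemma}
\begin{proof}
In the preprocessing, list the deliveries as $j_1,\dots,j_n$ by non-decreasing rendezvous time, and find by binary search the number $L(h)$ of intervals that end strictly before $I_{j_h}$ starts. Among $j_1,\dots,j_{h-1}$, exactly the first $L(h)$ are compatible with $j_h$.

Let $U=\{j\in R:j\le k\}$, and let $A(h)$ be the largest profit of a compatible subset of $U\cap\{j_1,\dots,j_h\}$. Such a subset either omits or contains $j_h$. Hence $A(h)=\max\{A(h-1),\,p_{j_h}+A(L(h))\}$ if $j_h\in U$, and $A(h)=A(h-1)$ otherwise, with $A(0)=0$. One pass gives $F(R,k)=A(n)$, and backtracking gives $X(R,k)$. \qed
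\end{proof}

\subsection{Meeting the Battery Budget}
A full battery spent at density $d_k$ would earn $d_kB$. We cut the density order where $F(R,k)$ reaches this amount.

\begin{definition}
An index $k\in\{1,\dots,n+1\}$, not necessarily in $R$, is a \emph{split index} of $R$ if
\begin{align}
F(R,k-1)&<d_{k-1}B,\label{eq:below}\\
F(R,k)&\ge d_kB.\label{eq:above}
\end{align}
\end{definition}

\begin{lemma}\label{lem:third}
Let $k$ be a split index of $R$, and let $S$ be the more profitable of $X=X(R,k-1)$ and $Y=R\cap\{k\}$, with ties broken arbitrarily. Then $S$ is feasible, and $\cP(T)\le3\,\cP(S)$ for every feasible $T\subseteq R$.
\end{lemma}
\begin{proof}
The set $Y$ has at most one delivery, so it is feasible. The set $X$ is compatible, and it is empty if $k=1$. If $k>1$, its densities are at least $d_{k-1}$, so \eqref{eq:below} gives $d_{k-1}\cW(X)\le\cP(X)<d_{k-1}B$. Thus $\cW(X)<B$, and $X$ is feasible too.

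The deliveries of $T$ with index below $k$ are compatible, so they earn at most $\cP(X)$. The others have density at most $d_k$ and total cost at most $B$, so they earn at most $d_kB$. Splitting $X(R,k)$ at the same index shows that $F(R,k)\le\cP(X)+\cP(Y)$. Together with \eqref{eq:above}, this gives
\[
\cP(T)\le\cP(X)+d_kB\le\cP(X)+F(R,k)\le2\,\cP(X)+\cP(Y)\le3\,\cP(S),
\]
as claimed. \qed
\end{proof}

\section{Delivery with Multiple Drones}\label{sec:multi}
Algorithm~\ref{alg:scan} applies Lemma~\ref{lem:third} to each drone in turn. The index $k$ is not reset between drones.

\begin{algorithm}[H]
\caption{(\textsc{ScanAlgoForMDSP})}\label{alg:scan}
\begin{algorithmic}[1]
\State Number the deliveries by non-increasing density; $R\gets\cN$; $k\gets1$.
\For{$i\gets1,\dots,m$}
\State \textbf{while} $F(R,k)<d_kB$ \textbf{do} $k\gets k+1$.
\State $S_i\gets$ the more profitable of $X(R,k-1)$ and $R\cap\{k\}$.
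\State $R\gets R\setminus S_i$.
\EndFor
\State \Return $S_1,\dots,S_m$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Whenever Algorithm~\ref{alg:scan} reaches step~4, $k$ is a split index of $R$. The algorithm returns a feasible solution of MDSP in $\cO(n^2)$ time.
\end{lemma}
\begin{proof}
Since $d_{n+1}=0$, the index $k$ never exceeds $n+1$. Inequality \eqref{eq:below} holds at the start, as $d_0=\infty$. It holds after each increase of $k$, by the test in step~3. It survives step~5, because shrinking $R$ cannot increase $F(R,k-1)$. Inequality \eqref{eq:above} is the exit condition of step~3, so $k$ is a split index at step~4. The sets $S_i$ are therefore feasible by Lemma~\ref{lem:third}, and step~5 makes them disjoint.

Over the whole run, the test in step~3 succeeds at most $n$ times and fails $m$ times, and step~4 is executed $m$ times. By Lemma~\ref{lem:dp}, each of these at most $3n$ operations takes $\cO(n)$ time, which dominates the remaining work. \qed
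\end{proof}

\begin{theorem}\label{thm:main}
For every number $m$ of identical drones, and in particular for $m\ge\Delta$, Algorithm~\ref{alg:scan} is a $\frac14$-approximation algorithm for MDSP with running time $\cO(n^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scan}, only the factor remains to be shown. Let $S_1^*,\dots,S_m^*$ be an optimal solution, and let $D=S_1\cup\dots\cup S_m$ be the set of deliveries served by the algorithm. The set $S_i^*\setminus D$ is feasible and lies in $R$ throughout the run, so Lemma~\ref{lem:third} gives $\cP(S_i^*\setminus D)\le3\,\cP(S_i)$. Since the sets $S_i^*$ are disjoint,
\[
f(m)\le\cP(D)+\sum_{i=1}^m\cP(S_i^*\setminus D)\le\cP(D)+3\sum_{i=1}^m\cP(S_i)=4\,\cP(D).
\]
The algorithm thus earns at least $f(m)/4$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
One scan of the density order gives a $\frac14$-approximation for MDSP in $\cO(n^2)$ time, for any number of identical drones. The equality of the budgets is used to carry inequality \eqref{eq:below} from one drone to the next, and to ensure that every delivery fits in every battery. Can a similar scan handle unequal budgets in quadratic time? Can an equally short argument extend the factor $\frac13$ of~\cite{ALS23} to all $m$ within that time?

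\begin{thebibliography}{99}
\bibitem{ABM16} Amanatidis, G., Birmpas, G., Markakis, E.: Coverage, matching, and beyond: New results on budgeted mechanism design. In: WINE 2016. Springer (2016)
\bibitem{ALS23} Anupam, S., Lu, N., Sragow, J.: Algorithms for multiple drone-delivery scheduling problem (MDSP). arXiv:2306.10368 (2023)
\bibitem{BS22} Betti Sorbelli, F., Cor\`o, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: Greedy algorithms for scheduling package delivery with multiple drones. In: ICDCN 2022, pp.~31--39. ACM (2022)
\bibitem{BS22j} Betti Sorbelli, F., Cor\`o, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: On the scheduling of conflictual deliveries in a last-mile delivery scenario with truck-carried drones. Pervasive and Mobile Computing (2022)
\bibitem{CK00} Chekuri, C., Khanna, S.: A PTAS for the multiple knapsack problem. In: SODA 2000, pp.~213--222. SIAM (2000)
\bibitem{CKR06} Cohen, R., Katzir, L., Raz, D.: An efficient approximation for the generalized assignment problem. Information Processing Letters 100(4), 162--166 (2006)
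\bibitem{D57} Dantzig, G.B.: Discrete-variable extremum problems. Operations Research 5(2), 266--288 (1957)
\bibitem{FGMS11} Fleischer, L., Goemans, M.X., Mirrokni, V.S., Sviridenko, M.: Tight approximation algorithms for maximum separable assignment problems. Mathematics of Operations Research 36(3), 416--431 (2011)
\bibitem{JM22} Jana, S., Mandal, P.S.: Approximation algorithms for drone delivery scheduling problem. arXiv:2211.06636 (2022). Also in: NETYS 2023. Statement numbers refer to the arXiv version
\bibitem{KT06} Kleinberg, J., Tardos, \'E.: Algorithm Design. Addison-Wesley (2006)
\bibitem{KST15} Kulik, A., Shachnai, H., Tamir, G.: On Lagrangian relaxation and reoptimization problems. arXiv:1512.06736 (2015)
\bibitem{LMSZ17} Leonardi, S., Monaco, G., Sankowski, P., Zhang, Q.: Budget feasible mechanisms on matroids. In: IPCO 2017. Springer (2017)
\bibitem{OL26} Oommen, J.M., Luo, K.: Algorithms for collaborative truck-multi-drone delivery in the en-route model. arXiv:2611.29102 (2026)
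\end{thebibliography}

\begin{table}[H]
\centering
\caption{Notation}\label{tab:notation}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|}
\hline
$\cN$, $n$ & Set of deliveries and its size\\ \hline
$m$, $B$ & Number of drones and their common budget\\ \hline
$I_j$, $c_j$, $p_j$, $d_j$ & Interval, cost, profit and density of delivery $j$\\ \hline
$\cW(S)$, $\cP(S)$ & Total cost and total profit of $S$\\ \hline
$R$ & Deliveries still available\\ \hline
$X(R,k)$, $F(R,k)$ & Best compatible subset of $\{j\in R:j\le k\}$ and its profit\\ \hline
$S_i$, $S_i^*$ & Schedule of drone $i$ in the algorithm and in an optimum\\ \hline
$f(m)$ & Optimal profit with $m$ drones\\ \hline
\end{tabular}
\end{table}
\end{document}
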